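# Strong signals slow down forward quantile regression: the exact order of the number of steps and a scale-free remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**
Forward selection with the squared loss finds the $m$ relevant covariates of a well-conditioned design in $O(m)$ steps, however large their coefficients are. We show that this is false for quantile regression. If $R$ is the signal-to-noise ratio, the worst-case number of steps has exact order $m(1+R)$. The lower bound covers every rule that chooses the next covariate, even approximately, by the reduction in check loss. When $R$ is polynomial in $m$, it also covers every rule that chooses by the score. We then propose a batch forward procedure with a scale-free stopping rule. For every $R$, it selects $O(m)$ covariates and attains the minimax rate from a sample of order $m\log(ep/m)$. No assumption is made on misspecified submodels or on moments of the error.

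**Keywords** Greedy algorithm · Check loss · Signal-to-noise ratio · Lower bound · Regression rank scores · Stopping rule

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a pair $(Y,X)$ with

$$Y=X^T\beta^*+\epsilon,\qquad \mathrm P(\epsilon\le0\mid X)=\tau. \tag{1}$$

Here $X\in\mathbb R^p$ has first coordinate $1$, $p\ge n$, and $\tau\in(0,1)$ is fixed. We write $\mathcal M=\{j\ge2:\beta_j^*\ne0\}$ and $m=|\mathcal M|\ge1$. With $\sigma$ the scale of the error, the signal-to-noise ratio is

$$R=\|\beta^*_{\mathcal M}\|/\sigma .$$

A forward procedure starts from the intercept and enlarges the model. It is useful for screening only if it collects $\mathcal M$ while the model is still small. We determine how many steps this takes.

For mean regression the answer is known. Wang (2009) and Ing and Lai (2011) proved screening consistency. Zhang (2011) showed that orthogonal matching pursuit needs only $O(m)$ steps under sparse eigenvalue conditions, with no upper bound on the signal; see also Cohen et al. (2017) and Kozbur (2017). Related guarantees hold for smooth losses with restricted strong convexity (Shalev-Shwartz et al., 2010; Elenberg et al., 2018).

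Sequential screening for quantile regression was studied by Ma et al. (2017) and Kong et al. (2019). Our starting point is Honda and Lin (2023), who analyzed three procedures, FR, SC and gSC, uniformly over the random submodels. Their bound on the number of steps has order $\Delta/\kappa_{LB}^2$. Here $\Delta$ is the initial excess loss and $\kappa_{LB}$ is an assumed lower bound on the largest score of a missing relevant covariate. Scores are bounded, but $\Delta$ grows with the signal. Their bound therefore gets worse as the problem gets statistically easier. We ask whether this reflects the proof or the procedures, and whether it can be avoided.

We obtain three results under conditions on the design and on the true error alone.

1. Greedy paths, including those of FR, SC and gSC, contain $\mathcal M$ after $O(m(1+R))$ steps.
2. This order is exact. In a model with bounded, well-conditioned covariates and an independent error, all these procedures first select of order $mR$ covariates that are uncorrelated with the response. With coefficients of the same size as the noise, the worst case is $m^{3/2}$ steps.
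3. A forward procedure that adds covariates in batches stops with $O(m)$ covariates and error $O(\sigma\sqrt{m\log(ep/m)/n})$, for every $R$. It needs neither $\sigma$ nor an upper bound on $m$.

The third result requires only $n\gtrsim m\log(ep/m)$. For comparison, $m$ exchangeable relevant covariates force $\kappa_{LB}=O(m^{-1/2})$, and then condition (19) of Honda and Lin (2023) requires $n\gg m^4\log p$.

Greedy methods are known to behave badly in some other settings. These include non-smooth norms (Donahue et al., 1997), linear programming boosting (Warmuth et al., 2007), and least squares with ill-conditioned designs (Foster et al., 2015). Those examples do not give the number of steps in a well-conditioned regression model with noise. Yuan and Wang (2026) note the lack of approximation guarantees for greedy selection in the closely related newsvendor problem. Our lower bound borrows one idea from the tridiagonal function of Nesterov (2004): each step exposes just one new coordinate.

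On the positive side, Shalev-Shwartz et al. (2010) handle non-smooth losses by smoothing, with a model size that grows with the norm of the target and with the required accuracy. Optimal or nearly optimal rates are known for penalized and thresholding estimators (Belloni and Chernozhukov, 2011; Tan et al., 2022; Shen et al., 2023). The last paper also uses the change of the excess check loss from linear to quadratic near the truth. To our knowledge, no such guarantee for all signal sizes was available for forward quantile regression.

Section 2 gives the procedures, assumptions and theorems. Section 3 constructs the examples behind the lower bounds, Section 4 contains all the proofs, and Section 5 concludes.

## 2 Forward selection procedures

### 2.1 Notation

We write $\|v\|$ for the Euclidean norm, $\|v\|_{(k)}$ for the Euclidean norm of the $k$ coordinates largest in absolute value, and $e_j$ for the $j$th unit vector. A vector is $k$-sparse if it has at most $k$ nonzero coordinates. Put $\tau_0=\min(\tau,1-\tau)$, $\beta_{\min}=\min_{j\in\mathcal M}|\beta_j^*|$, and

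$$\nu_k=\sqrt{k\log(ep/k)/n}\quad(1\le k\le p),\qquad \nu_k=\nu_p\quad(k>p).$$

The sequence $\nu_k$ is nondecreasing, and $\nu_{ak}\le\sqrt a\,\nu_k$ for $a\ge1$.

Let $\psi_\tau(y)=\tau-I(y\le0)$, $\rho_\tau(y)=y\psi_\tau(y)$, and

$$L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta).$$

A model is an index set $S$ containing $1$. We denote by $\hat\beta(S)\in\mathbb R^p$ any minimizer of $L_n$ among vectors supported on $S$, and by $L_n(S)$ the minimum.

A *score vector* at $\beta$ is a subgradient of $L_n$. It has the form $g=-n^{-1}\sum_i a_iX_i$, where $a_i=\psi_\tau(Y_i-X_i^T\beta)$ for a nonzero residual and $a_i\in[\tau-1,\tau]$ otherwise. At $\hat\beta(S)$ there is a score vector $\hat g(S)$ that vanishes on $S$. Its $a_i$ are the centered regression rank scores of Gutenbrunner and Jurečková (1992).

### 2.2 Forward selection procedures

For $j\notin S$, the gains with and without refitting are

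$$\Delta^{FR}_j=L_n(S)-L_n(S\cup\{j\}),\qquad \Delta^{SC}_j=L_n(S)-\min_xL_n(\hat\beta(S)+xe_j).$$

Clearly $\Delta_j^{FR}\ge\Delta_j^{SC}$. Fix $\vartheta\in(0,1]$.

- **Greedy paths.** A step from $S$ to $S\cup\{j\}$ is *loss-greedy* if
$$\Delta_j^{FR}\ge\vartheta\max_{l\notin S}\Delta_l^{SC}.$$
It is *score-greedy* if $|g_j|\ge\vartheta\max_{l\notin S}|g_l|$ for some score vector $g$ at $\hat\beta(S)$. A *greedy path* is a sequence $\{1\}=S_0\subset S_1\subset\cdots$ in which every step is of one of these two kinds.

FR maximizes $\Delta_j^{FR}$ and SC maximizes $\Delta_j^{SC}$. The procedure gSC$(m_0)$ maximizes $\Delta_j^{FR}$ over the $m_0$ indices with the largest $\Delta_j^{SC}$. All three are loss-greedy with $\vartheta=1$, whatever $m_0$ is. Standardizing the scores by factors lying between two positive constants changes only $\vartheta$.

Our new procedure uses the convolution-smoothed loss (Fernandes et al., 2021)

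$$L_{n,b}(\beta)=\frac1{2b}\int_{-b}^bL_n(\beta+xe_1)\,dx .$$

Its minimum over vectors supported on $T$ is denoted by $L_{n,b}(T)$.

- **Batch forward procedure (BF).** Fix $\xi>0$ and start from $S=\{1\}$.

  **(a)** Stop and return $\widehat{\mathcal M}=S$ if $|S|>n/2$ or
  $$\|\hat g(S)\|_{(l)}^2\le\xi\,\frac{l\log(ep/l)}n\qquad\text{for all }|S|\le l\le n. \tag{2}$$

  **(b)** Let $r_S$ be the smallest nonzero absolute residual of $\hat\beta(S)$. Consider the bandwidths $b=L_n(S),L_n(S)/2,L_n(S)/4,\dots$, ending with the first one below $r_S/n$. For each $b$, build a trial path $S=T_0\subset\dots\subset T_{|S|}$. To obtain $T_{l+1}$, minimize $L_{n,b}$ on $T_l$ and add an index outside $T_l$ with the largest absolute partial derivative.

  **(c)** Among all trial sets $T\ne S$, choose one that maximizes
  $$\frac{L_n(S)-L_n(T)}{|T\setminus S|}. \tag{3}$$
  Replace $S$ by this set and return to (a).

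**Remark 1** Smoothing only proposes candidates, and the check loss decides among them. This matters because the population minimizer of a smoothed loss need not be sparse under heteroscedasticity. Each trial step costs one $O(np)$ gradient evaluation and two fits with at most $2|S|$ covariates.

**Remark 2** Honda and Lin (2023) compare a single gain, measured in the units of $Y$, with $\xi_n|S|\log p/n$. Rule (2) has no units, and it spreads the factor $|S|$ needed for uniformity over $|S|$ coordinates. Scale-free thresholds for quantile scores appear in Belloni and Chernozhukov (2011). The sorted envelope is familiar from the analysis of Slope (Bellec et al., 2018).

### 2.3 Assumptions

Both assumptions involve a fixed constant $B\ge1$.

**Assumption X** Every coordinate of $X$ is bounded by $B$ in absolute value. For every unit vector $v$,
$$\mathrm E(v^TX)^2\ge1/B\qquad\text{and}\qquad \mathrm E\exp\{(v^TX)^2/B^2\}\le2 .$$

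**Assumption F** Given $X$, the error has a density $f(\cdot\mid X)$. For some $\sigma>0$, this density is at most $B/\sigma$ everywhere and at least $1/(B\sigma)$ on $[-\sigma/B,\sigma/B]$.

The covariates may be discrete. The error may be heteroscedastic, and it need not have any moments or a continuous density.

### 2.4 Theoretical results

We begin with the upper bound for greedy paths.

**Theorem 1** *Under Assumptions X and F, there is a constant $D=D(\tau,B,\vartheta)$ with the following property. Put $K=\lceil Dm(1+R)\rceil$ and suppose that*

$$\nu_K\le D^{-1}\min\{\beta_{\min}/\sigma,\ m^{-1/2}\}. \tag{4}$$

*Then, with probability at least $1-1/p$, every greedy path satisfies $\mathcal M\subset S_K$.*

The next theorem shows that the factor $R$ is necessary, even when observations are plentiful.

**Theorem 2** *Fix $\alpha>0$. There are constants $B=B(\tau)$ and $D=D(\tau,\vartheta,\alpha)$ with the following property. Let $m\ge D$, $R\ge D$ and $p\ge n\ge D(mR)^3\log p$. Then there is a model (1) satisfying Assumptions X and F, with $m$ equal nonzero slopes and signal-to-noise ratio $R$, in which the following hold with probability at least $1-1/p$.*

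*(i) No path of loss-greedy steps selects a relevant covariate in its first $mR/D$ steps.*

*(ii) If $R\le m^\alpha$, the same is true of every greedy path.*

*In this model $\epsilon$ is independent of $X$. The irrelevant covariates are uncorrelated with $Y$ and with the relevant covariates.*

If the constant of Theorem 2 is taken large enough, its model also satisfies (4). At least $m$ steps are always needed, so the worst-case order is $m(1+R)$. Taking $R=\sqrt m$ gives the order $m^{3/2}$ for slopes equal to $\sigma$. Since the theorem concerns the path itself, no stopping rule can avoid the delay.

For a fixed sample size and a growing signal, FR fails even with two relevant covariates.

**Proposition 1** *There are constants $B,c,C>0$, depending only on $\tau$, and models satisfying Assumptions X and F with $m=2$, such that for all $p\ge n\ge4$,*
$$\liminf_{R\to\infty}\mathrm P(\text{the first }\lfloor cn\rfloor\text{ covariates selected by FR are irrelevant})\ge1-Ce^{-cn}.$$

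Our last theorem shows that BF is unaffected by the size of the signal. It does not require exact sparsity. Let $\operatorname{tail}(s)$ be the Euclidean norm of the slopes of $\beta^*$ that remain after the $s$ largest in absolute value are removed.

**Theorem 3** *Under Assumptions X and F, there is a constant $D=D(\tau,B)$ with the following property. Let $1\le s\le p$ be an integer with $\operatorname{tail}(s)\le\sigma\nu_s$, for example $s=m$. If $\xi\ge D$ and $n\ge D\xi s\log(ep/s)$, then with probability at least $1-1/p$ the output of BF satisfies*

$$|\widehat{\mathcal M}|\le Ds\qquad\text{and}\qquad\|\hat\beta(\widehat{\mathcal M})-\beta^*\|\le D\sigma\sqrt{\frac{\xi s\log(ep/s)}n}. \tag{5}$$

*In particular, $\widehat{\mathcal M}$ contains every $j$ for which $|\beta_j^*|$ exceeds the last bound.*

For constant $\xi$ and $s=m$, this is the minimax rate, since Gaussian errors are allowed (Raskutti et al., 2011). For the smallest admissible $s$, the error bound is at most a constant times $\min_{k\ge1}\{\operatorname{tail}(k)+\sigma\nu_k\}$. Indeed, $\operatorname{tail}(k)>\sigma\nu_{s-1}\ge\sigma\nu_s/\sqrt2$ for $1\le k<s$. If $B$ is unknown, $\xi$ may be allowed to grow slowly.

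## 3 Examples

In both examples the signal vanishes on part of the population. There the residuals have the size of the noise, which makes it costly to move a single relevant coefficient. A relevant covariate therefore gains only $O(1/m)$, although the excess loss has order $R$. All the random ingredients introduced below are independent unless stated otherwise, and $\epsilon$ is uniform on $[-\tau,1-\tau]$. We take $\sigma=1$.

**Example 1** Let $G\in\{0,1\}$ with $\mathrm P(G=1)=\tau_0/20$. Let $W$ be a random sign, and let $U,Z_4,\dots,Z_p$ be uniform on $[-1,1]$. The two relevant covariates are $GU\pm(1-G)W$, both with slope $R/\sqrt2$. The irrelevant covariates are $GZ_j$, and the intercept is zero. Thus $Y=\sqrt2RGU+\epsilon$.

Defeating score-greedy rules is harder. By Bessel's inequality, only $O(m)$ covariates can have population scores of order $m^{-1/2}$ at the same time. The competitors of the relevant covariates must therefore appear one after another. In the next example, selecting one decoy raises the score of the following one.

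**Example 2** Let $q=2\lceil\alpha\rceil+1$, and let $A\ge1$ be a large constant to be chosen later. Set

$$\kappa=\frac A{\sqrt m},\qquad K=\Big\lfloor\Big(\frac{\tau_0}{56}\Big)^2\frac R{\kappa^2}\Big\rfloor,\qquad\zeta=\frac{2^{-q}}A,\qquad\omega_0=\frac{2^{-q}}{2q+1},$$

$$\ell=\min\big\{m^{1/4},\ (\omega_0\zeta^{1-q}\sqrt R)^{1/q}\big\},\qquad\varrho=1-1/\ell .$$

We take $m$ and $R$ so large that $\ell\ge1/\zeta$ and $K\ge m$.

*Filters.* Put $\theta_1=0$ and $\theta_2=\dots=\theta_q=1-\zeta$, so that $\theta_i\le\varrho$. Define the power series

$$h(z)=\prod_{i=1}^q\frac{1-\varrho z}{1-\theta_iz},\qquad\pi^{(i)}(z)=\frac{(1-\varrho)(1-\theta_iz)}{(1-\theta_i)(1-\varrho z)},\qquad\pi(z)=\prod_{i=1}^q\pi^{(i)}(z)=\frac{h(1)}{h(z)},$$

$$\lambda^{(i)}(z)=\Big\{\varrho-\frac{\theta_i(1-\varrho)^2}{(1-\theta_i)^2}\Big\}^{1/2}\frac{1-z}{1-\varrho z}\prod_{l<i}\pi^{(l)}(z).$$

The quantity in braces lies in $[0,1]$. Subscripts denote Taylor coefficients, which are zero at negative indices. Let $\mathsf H=(h_{j-k})$ and $\Pi=(\pi_{j-k})$ be the associated $K\times K$ lower triangular matrices. Then $\mathsf H\Pi=h(1)I$. Put $\omega=1/\{h(1)\sqrt R\}$.

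*Two auxiliary vectors.* With random signs $W_t^{(i)}$, define $u\in\mathbb R^K$ by

$$u_k=\sum_{t\le0}\pi_{k-t}W^{(0)}_t+\sum_{i=1}^q\sum_{t\in\mathbb Z}\lambda^{(i)}_{k-t}W^{(i)}_t .$$

Next, stop a simple symmetric random walk when its absolute value is first at least $2\sqrt K$. Let $w_k$, $1\le k\le K$, be the $k$th increment of the stopped walk divided by its standard deviation.

*The model.* Let $G$ be uniform on $\{1,2,3\}$, and write $\mathrm E_i$ for expectation given $G=i$. Define $U\in\mathbb R$ and $V\in\mathbb R^K$ as follows.

- If $G=1$, then $U=0$ and $V=u$.
- If $G=2$, then $U=\epsilon'-\mathrm E(\epsilon)/R$, with $\epsilon'$ a copy of $\epsilon$, and $V=\sqrt R\,\Pi w$.
- If $G=3$, then $|U|$ is uniform on $\{1,2\}$ and, independently, $U$ is negative with probability $\tau$. Here $V=\kappa J\mathbf 1$, where
$$J=\frac{2(5-3|U|)\psi_\tau(U)}{\tau(1-\tau)} .$$

Take further random signs $W_1,\dots,W_m$ with average $\bar W$. The relevant covariates are

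$$(W_j-\bar W)I(G=1)+U/\sqrt m,\qquad j=1,\dots,m,$$

each with slope $R/\sqrt m$. The intercept is zero, so $Y=RU+\epsilon$. The $K$ *decoys* are the coordinates of $Z=\omega\mathsf HV$. The remaining $p-1-m-K$ covariates are independent random signs.

## 4 Lemmas and proofs

Rescaling $Y$ changes none of the procedures, so we set $\sigma=1$. The letters $c$ and $C$ denote positive constants that depend only on $(\tau,B)$ and may change between occurrences. Numbered constants are fixed.

### 4.1 Technical lemmas

The lemmas are proved in Sect. 4.3. With $F$ the conditional distribution function of $\epsilon$, define

$$Q(\delta)=\mathrm E\{\rho_\tau(\epsilon-X^T\delta)-\rho_\tau(\epsilon)\}=\mathrm E\int_0^{X^T\delta}\{F(y\mid X)-\tau\}\,dy,\qquad\phi(t)=\frac{t^2}{1+t}.$$

The function $\phi(|\cdot|)$ is convex, and $\phi(at)/\phi(t)$ lies between $a$ and $a^2$. Considering separately $t\ge2\nu/a$ and $t<2\nu/a$ gives

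$$\nu t\le a\phi(t)+2\nu^2/a\qquad(t\ge0,\ 0\le\nu\le a/2). \tag{6}$$

Assumptions X and F are in force in Lemmas 1–4.

**Lemma 1** *The gradient $\nabla Q$ is $C$-Lipschitz and vanishes at $0$. Moreover, $c\phi(\|\delta\|)\le Q(\delta)\le C\phi(\|\delta\|)$.*

A single event supplies all the uniformity we need.

**Lemma 2** *There is an event $\Omega$ of probability at least $1-1/p$ on which*
$$\|g-\nabla Q(\beta-\beta^*)\|_{(k)}\le C\nu_k$$
*for every $k$, every $k$-sparse $\beta$, and every score vector $g$ at $\beta$.*

The proofs of Theorems 1–3 take place on $\Omega$. Fix $s$ with $\operatorname{tail}(s)\le\nu_s$. Let $\bar\beta$ retain the intercept and the $s$ largest slopes of $\beta^*$. In Theorems 1 and 2 we use $s=m$, so that $\bar\beta=\beta^*$. Put

$$\mu(S)=\|\bar\beta_{S^c}\|,\qquad\mathcal E(S)=L_n(S)-L_n(\bar\beta).$$

**Lemma 3** *Let $k\ge s$, with $\nu_k$ below a sufficiently small constant. Let $\beta$ be $3k$-sparse, $\delta=\beta-\bar\beta$, and $|S|\le3k$. On $\Omega$:*

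*(a) $|L_n(\beta)-L_n(\bar\beta)-Q(\delta)|\le C\nu_k\|\delta\|$.*

*(b) $c\phi(\|\delta\|)-C\nu_k^2\le L_n(\beta)-L_n(\bar\beta)\le C\phi(\|\delta\|)+C\nu_k^2$. The same bounds hold for $\mathcal E(S)$ with $\mu(S)$ in place of $\|\delta\|$. Also $\|\hat\beta(S)-\bar\beta\|\le C\{\mu(S)+\nu_k\}$.*

*(c) For every $b\ge0$, the proportion of residuals of $\beta$ in $[-b,b]$ is at most $2Bb+C\nu_k$. Some nonzero residual has absolute value at most $C(1+\|\delta\|)$.*

We say that $S$ has *level* $t\in\{2^i:i\in\mathbb Z\}$ if $t/2<\mu(S)\le t$. Levels cannot increase along a forward path. The next lemma lets us sum over levels without paying for their number. The idea of comparing with truncations of the target comes from Zhang (2011); see also Cohen et al. (2017).

**Lemma 4** *Let $\eta$ be a sufficiently small negative power of $2$. There are vectors $\bar\beta^t$, obtained by setting some slopes of $\bar\beta$ to zero, and integers $0\le N(t)\le2s$, with the following properties.*

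*(a) $\sum_tN(t)\le2s\log_2(2/\eta)$. If $\mu(S)\le t$, the number $N$ of nonzero coordinates of $\bar\beta^t$ outside $S$ is at most $N(t)$.*

*(b) Let $\mu(S)\le t$ and $T\supset S$. If a convex function $\Lambda$ has a subgradient $g$ vanishing on $T$ at a point $\beta$ supported on $T$, then*
$$\Lambda(\beta)-\Lambda(\bar\beta^t)\le\|g\|_\infty\,t\sqrt N .$$

*(c) Suppose that $S$ has level $t$, $k\ge s$, $|S|\le3k$, and*
$$\nu_k\le\eta\min(t,1). \tag{7}$$
*Then on $\Omega$, for all models $T$ with $|T|\le3k$,*
$$c_1\phi(t)\le\mathcal E(S)\le C_1\phi(t),\qquad\mathcal E(T)\ge-C_1\phi(t),\qquad L_n(\bar\beta^t)-L_n(\bar\beta)\le C_1\eta\phi(t).$$
*The constants $c_1$ and $C_1$ do not depend on $\eta$.*

The last lemma collects the properties of Example 2. Put $H_i=h_0+\dots+h_i$ and $x^k=\kappa(e_1+\dots+e_k)\in\mathbb R^K$.

**Lemma 5** *In Example 2, let $m$ and $R$ exceed a sufficiently large constant depending on $(\tau,q,A)$.*

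*(a) $h_0=1$, $\sum_i|h_i|\le2^q$, and $|H_i|\le1/A$ for $i\ge1$. Also $R^{-1/2}\le\omega\le\omega_0$, with $\omega=\omega_0$ if $R\le m^\alpha$.*

*(b) $\mathrm E_1V=\mathrm E_2V=0$, $\mathrm E_1VV^T+R^{-1}\mathrm E_2VV^T=I$, and $\mathrm E_3V\psi_\tau(U)=\kappa\mathbf 1$.*

*(c) Suppose $\|x-x^k\|_1\le2^q\kappa$ for some $0\le k\le K$. Then $|x^TV|\le\tau_0/2$ when $G=1$, and $|x^TV|\le\tau_0R/4$ otherwise.*

*(d) Assumptions X and F hold with $\sigma=1$ and $B=B(\tau)$. The irrelevant covariates are uncorrelated with $Y$ and with the relevant covariates.*

### 4.2 Proofs of Theorems 1–3 and Proposition 1

**Proof of Theorem 1** In this proof, constants may also depend on $\vartheta$. Fix $\eta$ as in Lemma 4 with $C_1\eta\le c_1/2$, and take $k=K$.

Let $S$ be one of $S_0,\dots,S_{K-1}$ with $\mathcal M\not\subset S$. Its level satisfies $\beta_{\min}\le t<2R$, so (4) implies (7) for large $D$. By Lemma 4(c), $L_n(S)-L_n(\bar\beta^t)\ge c_1\phi(t)/2$. Lemma 4(b) then gives $N\ge1$ and

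$$\gamma:=\|\hat g(S)\|_\infty\ge\frac{c\,t}{(1+t)\sqrt N}. \tag{8}$$

We have $N\le\min(m,t^2/\beta_{\min}^2)$, and hence $\gamma\ge c\min(\beta_{\min},m^{-1/2})\ge cD\nu_K$.

By Lemmas 1 and 2, any score vector at $\hat\beta(S)+xe_j$ differs from $\hat g(S)$ by at most $C(\nu_K+|x|)$ in each coordinate. For large $D$ this has two consequences. First, a score-greedy step selects an index with $|\hat g_j(S)|\ge\vartheta\gamma/2$. Second, for any index with this property, the derivative along $e_j$ keeps its sign and has absolute value at least $\vartheta\gamma/4$ over a distance $c\gamma$. Thus $\Delta_j^{SC}\ge c\gamma^2$.

Either kind of greedy step therefore lowers the loss by at least

$$c\gamma^2\ge\frac{c\,\phi(t)}{(1+t)N(t)} .$$

By Lemma 4(c), the steps that start at level $t$ lower it by at most $2C_1\phi(t)$ in total. There are thus at most $C(1+t)N(t)$ of them. By Lemma 4(a), at most $Cm(1+R)$ of the first $K$ steps start from a model that does not contain $\mathcal M$. This number is less than $K$ when $D$ is large. ∎

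**Proof of Theorem 2** We use Example 2, so generic constants depend only on $\tau$. Let $S_k$ consist of the intercept and the decoys $Z_1,\dots,Z_k$. We show that for $0\le k<K$ the only permitted step from $S_k$ leads to $S_{k+1}$.

*Step 1: the population problem.* Put
$$L(\beta)=\mathrm E\{\rho_\tau(Y-X^T\beta)-\rho_\tau(Y)\}=Q(\beta-\beta^*)-Q(-\beta^*).$$
Given $G=1$ or $G=2$, $Y$ is independent of $V$. Its distribution function is $\tau+y$ for $|y|\le\tau_0$ in the first case, and $\tau+y/R$ for $|y|\le\tau_0R-1$ in the second. Given $G=3$, we have $|Y|\ge R-1$, and $Y$ has the sign of $U$.

Suppose $X^T\beta=x_0+x^TV$. By Lemma 5(b,c),

$$3L(\beta)=\tfrac12(1+R^{-1})x_0^2+\tfrac12\|x\|^2-\kappa\mathbf 1^Tx \tag{9}$$

in a neighborhood of every point with $x_0=0$ and $\|x-x^k\|_1\le2^q\kappa$. By convexity, a minimizer of (9) over a subspace also minimizes $L$ there, provided it is such a point.

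The matrix $\mathsf H$ is triangular with unit diagonal, so $Z_1,\dots,Z_k$ span the same space as $V_1,\dots,V_k$. Hence $L$ is minimized on $S_k$ by the vector $\beta^k$ corresponding to $(x_0,x)=(0,x^k)$. We examine the three types of candidate at $\beta^k$.

For a decoy $Z_j$ with $j>k$, (9) gives the partial derivative

$$-\frac{\omega\kappa}3\sum_{i=k+1}^jh_{j-i}=-\frac{\omega\kappa}3H_{j-k-1}. \tag{10}$$

Adding $Z_j$ adds the direction $d$ with $d_i=h_{j-i}I(i>k)$. It satisfies $\|d\|\ge1$, $\|d\|_1\le2^q$ and $\mathbf 1^Td=H_{j-k-1}$. The new minimizer is $x^k+\kappa H_{j-k-1}d/\|d\|^2$, which lies in the range of (9). The gain after refitting is $\kappa^2H_{j-k-1}^2/(6\|d\|^2)$. For $j\ge k+2$, Lemma 5(a) shows that this gain is at most $1/m$ and that (10) is at most $m^{-1/2}$ in absolute value.

For an independent sign covariate, the partial derivative is zero, and so is the gain.

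For a relevant covariate $j$, the group $G=1$ contributes nothing to the partial derivative, by independence. Hence $|\partial_jL(\beta^k)|\le2/\sqrt m$. Define

$$L^\circ(\beta)=L(\beta)-L(\beta^k)-\nabla L(\beta^k)^T(\beta-\beta^k).$$

Each of the three groups contributes a nonnegative amount to $L^\circ$. On $G=1$, the error density is $1$ within distance $\tau_0/2$ of $X^T\beta^k$. For $\beta$ supported on $S_k\cup\{j\}$, it follows that

$$L^\circ(\beta)\ge c\,\mathrm E_1\phi(|X^T(\beta-\beta^k)|)\ge c\,\mathrm E\phi(|\beta_j(W_1-\bar W)|)\ge c\,\phi(|\beta_j|).$$

The second inequality uses convexity, and the fact that on $G=1$ covariate $j$ is symmetric and independent of $Z$. The third uses Jensen's inequality and $\mathrm E|W_1-\bar W|=1-1/m$. By (6), the gain after refitting is at most $\sup_{t\ge0}\{2t/\sqrt m-c\phi(t)\}\le C/m$.

Thus every candidate other than $Z_{k+1}$ has population gain at most $C/m$ and absolute partial derivative at most $2/\sqrt m$.

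*Step 2: smoothness along coordinates.* Consider a coordinate line through a point supported on $S_k$. In any direction, the derivative of $L$ along it is $B^2$-Lipschitz. In the direction of a decoy it is $M$-Lipschitz, where $M=4^q\omega^2\le1$. Indeed, the density of $Y$ given $(G,Z)$ is at most $1$, $1/R$ and $1$ in the three groups, while

$$\mathrm E_1Z_j^2+R^{-1}\mathrm E_2Z_j^2=\omega^2\sum_{i<j}h_i^2\le M,\qquad\mathrm E_3Z_j^2\le\omega^2\kappa^2\mathrm E_3J^2\le M .$$

*Step 3: the sample problem.* By Lemmas 1 and 3(b), the population and sample minimizers on $S_k$ and on each $S_k\cup\{j\}$ lie within $CR$ of $\beta^*$. We enlarge this radius by $R$ to allow for the move made below. By Lemma 3(a), on $3K$-sparse vectors in this ball, $L_n-L$ is constant up to an error $CR\nu_K$. The error is at most $1/m$, because $K\le mR$ and $n\ge D(mR)^3\log p$.

Consequently, sample and population gains after refitting differ by at most $2/m$, and $L^\circ(\hat\beta(S_k))\le2/m$.

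A nonnegative function $\chi$ on the line with $M'$-Lipschitz derivative satisfies $(\chi')^2\le2M'\chi$. Apply this to $L^\circ$ along the coordinate lines through $\hat\beta(S_k)$. The partial derivatives of $L$ at $\hat\beta(S_k)$ and at $\beta^k$ then differ by at most $2\sqrt{M/m}$ for decoys, and by at most $2B/\sqrt m$ otherwise. With Lemma 2, every candidate $j$ other than $Z_{k+1}$ and every score vector $g$ at $\hat\beta(S_k)$ satisfy

$$\Delta_j^{FR}\le C/m,\qquad|g_j|\le C/\sqrt m. \tag{11}$$

Let $j^*$ be the index of $Z_{k+1}$, and suppose $A\ge24\cdot2^q$. By (10), $|\partial_{j^*}L(\hat\beta(S_k))|\ge\omega\kappa/4$. A move of length $\omega\kappa/(4M)\le\sqrt R$ in this coordinate lowers $L$ by at least $(\omega\kappa/4)^2/(2M)$. Hence

$$\Delta^{SC}_{j^*}\ge\frac1m\Big(\frac{A^2}{32\cdot4^q}-2\Big),\qquad|g_{j^*}|\ge\frac1{\sqrt m}\Big(\frac{\omega A}4-C\Big). \tag{12}$$

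The constants $C$ in (11) and (12) do not depend on $A$. For large $A=A(\tau,\vartheta,q)$, a loss-greedy step must therefore select $j^*$. If $R\le m^\alpha$, then $\omega=\omega_0$, and a score-greedy step must do so too. Finally, choose $D$ so large that Lemma 5 applies and $K\ge mR/D$. Induction on $k$ proves (i) and (ii). ∎

**Proof of Theorem 3** We fix a small $\eta$ as in Lemma 4, subject to finitely many restrictions below. Generic constants do not depend on $\eta$. In Steps 1–3 we consider a round that starts from $S$ and in which (2) fails. We suppose that $k=|S|\ge D_0s$ and $\nu_k\le\eta$, where $D_0\ge1$ is chosen in Step 3.

*Step 1: the missing signal exceeds the noise.* For some $l\ge k$, Lemmas 1, 2 and 3(b) give

$$\sqrt\xi\,\nu_l<\|\hat g(S)\|_{(l)}\le C\nu_l+C\|\hat\beta(S)-\beta^*\|\le C\{\nu_l+\mu(S)\}.$$

For large $\xi$ this forces $\mu(S)\ge\nu_k/\eta$. Thus $S$ has a level $t$, and (7) holds.

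*Step 2: a suitable bandwidth is tried.* If $t\ge1$, then $L_n(S)\ge\mathcal E(S)\ge ct$. If $t<1$, Lemma 3(c) shows that half of the absolute residuals exceed $1/(8B)$, so again $L_n(S)\ge ct$.

Lemma 3(b,c) also gives $r_S\le C(1+t)$. Since $1/n\le\nu_k^2\le\eta^2\min(t,1)$, we get $r_S/n\le C\eta^2t$. For small $\eta$, the grid therefore contains some $b\in(\eta t/2,\eta t]$.

For this $b$ we have $\nu_k\le2b$. By Lemma 3(c), the proportion of residuals in $[-b,b]$ is at most $C\min(b,1)$ at every $2k$-sparse vector. The smoothed check function exceeds $\rho_\tau(y)$ by an amount between $0$ and $bI(|y|\le b)$. Its second derivative is $I(|y|<b)/(2b)$ almost everywhere. On $2k$-sparse vectors we thus have

$$0\le L_{n,b}-L_n\le C\eta\phi(t),\qquad\partial_j^2L_{n,b}\le\frac C{1+b}\le\frac C{\eta(1+t)}. \tag{13}$$

*Step 3: its trial path contains a good batch.* Suppose that $l<k$ and $\mathcal E(T_l)>c_1\phi(t)/2$. This holds for $l=0$. By (13) and Lemma 4(c), for small $\eta$,

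$$L_{n,b}(T_l)-L_{n,b}(\bar\beta^t)\ge c_1\phi(t)/4 .$$

By Lemma 4(b), $N(t)\ge1$, and the index added next has absolute partial derivative at least $c\phi(t)/\{t\sqrt{N(t)}\}$. The second bound in (13) gives

$$L_{n,b}(T_l)-L_{n,b}(T_{l+1})\ge c\,\eta(1+t)\frac{\phi(t)^2}{t^2N(t)}=\frac{c\,\eta\,\phi(t)}{N(t)} .$$

Along the whole trial path, $L_{n,b}$ decreases by at most $C\phi(t)$, again by (13) and Lemma 4(c). So there are at most $C_2N(t)/\eta$ such values of $l$, where we may take $C_2\ge1$.

Set $D_0=3C_2/\eta$. Since $N(t)\le2s$, this number is less than $k$. Hence some $1\le l\le C_2N(t)/\eta$ satisfies $\mathcal E(T_l)\le c_1\phi(t)/2$. As $\mathcal E(S)\ge c_1\phi(t)$, the maximum of (3) is at least

$$c\,\eta\,\phi(t)/N(t). \tag{14}$$

*Step 4: the size of the model.* Consider the rounds covered by Steps 1–3 that start at level $t$. Apply Lemma 4(c) to the first and the last of them. Together they lower $L_n$ by at most $2C_1\phi(t)$. By (14), they add at most $CN(t)/\eta$ covariates. By Lemma 4(a), all levels together contribute at most $D_1s$ covariates, where $D_1=C\eta^{-1}\log_2(2/\eta)$.

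A round at most doubles the model, so the first model of size at least $D_0s$ has size at most $2D_0s$. Put $D_2=2D_0+D_1$. For large $D$, the sample size condition gives $\nu_k\le\eta$ and $k\le n/2$ for all $k\le D_2s$. By induction on the rounds, every model visited has size at most $D_2s$. Each round adds a covariate, so BF terminates, and it does so through (2).

*Step 5: the error.* Let $k=\max(|\widehat{\mathcal M}|,s)$, $\delta=\hat\beta(\widehat{\mathcal M})-\bar\beta$ and $g=\hat g(\widehat{\mathcal M})$. The vector $g$ vanishes on $\widehat{\mathcal M}$, and $\delta$ has at most $s$ nonzero coordinates elsewhere. By convexity and (2),

$$\mathcal E(\widehat{\mathcal M})\le g^T\delta\le\sqrt\xi\,\nu_k\|\delta\|.$$

Lemmas 1 and 3(a) now give $\|\delta\|/(1+\|\delta\|)\le C\sqrt{\xi D_2}\,\nu_s$. The right side is at most $1/2$ for large $D$, and then $\|\delta\|\le2C\sqrt{\xi D_2}\,\nu_s$. Adding $\|\bar\beta-\beta^*\|\le\nu_s$ proves (5). ∎

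**Proof of Proposition 1** We use Example 1. Its nonconstant covariates are centered, bounded and jointly sub-Gaussian. Their covariance eigenvalues are bounded below by a constant depending on $\tau$. Thus Assumptions X and F hold.

Let $n_1$ be the number of observations with $G=1$. With probability at least $1-Ce^{-cn}$, we have $\tau_0n/40\le n_1\le\tau_0n/10$, and each group $\{G=0,W=\pm1\}$ has at least $n/3$ members. We condition on labels with these properties.

First take the noiseless response $GU$. Consider a fit with intercept $x_0$ that uses at most one relevant covariate, with slope $x$. The observations with $G=0$ contribute at least $\tau_0n(|x_0|+|x|)/3$ to $nL_n$. Setting $x_0=x=0$ removes this contribution and adds at most $n_1(|x_0|+|x|)$ to the rest. So the optimum has $x_0=x=0$. In particular, adding one relevant covariate to a model without any gives zero gain.

Now let $S$ consist of the intercept and fewer than $n_1$ irrelevant covariates. Let $\mathbf U$ and $\mathbf Z_j$ be the data vectors on $G=1$. By linear programming duality,

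$$nL_n(S)=\max\{a^T\mathbf U:\ a\in[\tau-1,\tau]^{n_1},\ a^T\mathbf Z_j=0\text{ for }j\in S\setminus\{1\}\}.$$

The feasible polytope contains a neighborhood of zero in a nontrivial subspace. The vector $\mathbf U$ has a density and is independent of the polytope. Almost surely, then, the maximizer is unique and nonzero, and it is not orthogonal to any further $\mathbf Z_j$. Every further irrelevant covariate thus has a strictly positive gain.

In the model with noise, $L_n(S)/(\sqrt2R)$ converges to the noiseless minimum as $R\to\infty$. There are finitely many sets $S$. Hence the first $n_1$ choices of FR are irrelevant for all large $R$, and Fatou's lemma gives the claim. ∎

### 4.3 Proofs of the lemmas

**Proof of Lemma 1** We have $\nabla Q(\delta)=\mathrm E[X\{F(X^T\delta\mid X)-\tau\}]$. The first claim follows from $f\le B$ and the bound on second moments in Assumption X.

By Assumption F, $F(y\mid X)-\tau$ has the sign of $y$, and its absolute value is between two constant multiples of $\min(|y|,1)$. So $Q(\delta)$ is between two constant multiples of $\mathrm E\phi(|X^T\delta|)$. The upper bound follows from $\phi(at)\le(a+a^2)\phi(t)$. For the lower bound, the Paley–Zygmund inequality gives $\mathrm P(|X^T\delta|\ge c\|\delta\|)\ge c$. ∎

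**Proof of Lemma 2** Let $g(\beta)=-n^{-1}\sum_iX_i\psi_\tau(Y_i-X_i^T\beta)$. Fix a unit vector $v$ and a set of $k$ indices. Let $\Gamma$ be the supremum of $|v^T\{g(\beta)-\nabla Q(\beta-\beta^*)\}|$ over $\beta$ supported on this set.

The half-spaces $\{y\le x^T\beta\}$ have VC dimension at most $k+1$, and the function class has envelope $|v^Tx|$. For a VC class of indicators multiplied by a fixed function, the expected uniform deviation is at most $C\sqrt{k/n}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Hence $\mathrm E\Gamma\le C\sqrt{k/n}$.

The $i$th Doob martingale increment of $\Gamma$ is at most $(|v^TX_i|+\mathrm E|v^TX|)/n$ in absolute value. It is therefore conditionally sub-Gaussian with parameter $C/n$, as in Kontorovich (2014). This gives $\mathrm P(\Gamma>\mathrm E\Gamma+x)\le e^{-cnx^2}$.

Take a union bound over the supports of $\beta$ and $v$, and over a $1/2$-net of each unit sphere. There are at most $\binom pk^25^k\le\exp(4n\nu_k^2)$ cases. With $x=C\nu_k$, the claimed bound for $g(\beta)$ fails with probability at most $\exp(-2n\nu_k^2)\le p^{-2}$. Now sum over $k\le p$.

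For any other score vector $g$ at $\beta$ and any $x>0$, convexity gives
$$v^Tg(\beta-xv)\le v^Tg\le v^Tg(\beta+xv).$$
If $v$ is $k$-sparse, then $\beta\pm xv$ are $2k$-sparse. Apply the bound already proved and let $x\downarrow0$. ∎

**Proof of Lemma 3** (a) Write $L_n(\beta)-L_n(\bar\beta)=\int_0^1g(\bar\beta+x\delta)^T\delta\,dx$. The vectors $\delta$ and $\bar\beta+x\delta$ are $5k$-sparse. By Lemmas 1 and 2 and $\|\bar\beta-\beta^*\|\le\nu_k$, the integrand is within $C\nu_k\|\delta\|$ of $\nabla Q(x\delta)^T\delta$.

(b) The first bounds follow from (a), Lemma 1 and (6). Every vector supported on $S$ is at distance at least $\mu(S)$ from $\bar\beta$, with equality for the restriction of $\bar\beta$ to $S$. This gives the bounds on $\mathcal E(S)$. It also gives $\phi(\|\hat\beta(S)-\bar\beta\|)\le C\phi(\mu(S)+\nu_k)$. The last claim follows because $\phi(at)\ge a\phi(t)$ for $a\ge1$.

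(c) Apply Lemma 2 to the intercept coordinate at $\beta\pm be_1$. The proportion of residuals in $[-b,b]$ is then within $C\nu_k$ of $\mathrm P(|Y-X^T\beta|\le b)$, which is at most $2Bb$. For $b=C(1+\|\delta\|)$, this probability is at least $B^{-2}$, by $\mathrm P(|\epsilon|\le1)\ge2B^{-2}$ and Chebyshev's inequality. The proportion of zero residuals is at most $C\nu_k$, so some residual in this interval is nonzero. ∎

**Proof of Lemma 4** Order the slopes of $\bar\beta$ by decreasing absolute value. For $y>0$, let $s_y$ be the least number of leading slopes whose removal leaves norm at most $y$. Let $\bar\beta^t$ retain the intercept and the first $s_{\eta t}$ slopes. Put $N(t)=2d$, where $d=s_{\eta t}-s_{2t}$.

(a) The bound on $\sum_tN(t)$ follows by telescoping. It remains to show that $S$ misses at most $d$ of the first $s_{2t}$ slopes. We may assume $s_{2t}\ge1$. The $d+1$ slopes ranked from $s_{2t}$ to $s_{\eta t}$ have sum of squares greater than $4t^2-\eta^2t^2\ge3t^2$. So each of the first $s_{2t}$ slopes has square greater than $3t^2/(d+1)$. Since $\mu(S)\le t$, fewer than $d+1$ of them are missed.

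(b) By convexity, $\Lambda(\beta)-\Lambda(\bar\beta^t)\le g^T(\beta-\bar\beta^t)\le\|g\|_\infty\|\bar\beta^t_{S^c}\|_1$. The last norm is at most $\sqrt N\mu(S)$.

(c) By (7), $\nu_k^2\le2\eta^2\phi(t)$. Also $\phi(t)/4\le\phi(\mu(S))\le\phi(t)$ and $\phi(\|\bar\beta^t-\bar\beta\|)\le\eta\phi(t)$. Insert these bounds into Lemma 3(b). ∎

**Proof of Lemma 5** For a power series, let $\|\cdot\|_1$ denote the sum of the absolute coefficients.

(a) The $i$th factor of $h$ equals $1-(\varrho-\theta_i)z/(1-\theta_iz)$, whose norm is at most $2$. For $i\ge2$, its nonconstant coefficients are at most $\zeta$ in absolute value.

The $H_i$ are the coefficients of $h(z)/(1-z)$. This series is the product of $(1-\varrho z)/(1-z)$, whose nonconstant coefficients equal $1/\ell\le\zeta$, and the last $q-1$ factors of $h$. Each multiplication changes a bound $a$ on the nonconstant coefficients into $2a+\zeta$. Hence $|H_i|\le2^q\zeta=1/A$ for $i\ge1$.

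Next, $h(1)=\ell^{-q}\zeta^{1-q}\le1$. Together with the definition of $\ell$, this gives the bounds on $\omega$. If $R\le m^\alpha$, the second entry in that definition is $O(m^{\alpha/(2q)})$, with $\alpha/(2q)<1/4$. It is then the smaller entry for large $m$, and $\omega=\omega_0$.

(b) On $|z|=1$ we have $|1-az|^2=(1-a)^2+a|1-z|^2$. It follows that

$$|\lambda^{(i)}|^2=(1-|\pi^{(i)}|^2)\prod_{l<i}|\pi^{(l)}|^2,\qquad\sum_{i=1}^q|\lambda^{(i)}|^2=1-|\pi|^2 .$$

By Parseval's identity,

$$\mathrm Eu_ju_k=\sum_{t\le0}\pi_{j-t}\pi_{k-t}+I(j=k)-\sum_{t\in\mathbb Z}\pi_{j-t}\pi_{k-t}=(I-\Pi\Pi^T)_{jk}.$$

The $u_k$ are centered and the $w_k$ are orthonormal martingale differences. This proves the claims for $G=1,2$. Direct calculation gives

$$\mathrm E_3J=\mathrm E_3JU=0,\qquad\mathrm E_3J\psi_\tau(U)=1,\qquad|J|\le4/\tau_0. \tag{15}$$

(c) Each $\pi^{(i)}$ has nonnegative coefficients summing to one, and the corresponding distribution has mean at most $\ell$. Thus $\sum_jj\pi_j\le q\ell$, $\|\lambda^{(i)}\|_1\le2$, and $\|\lambda^{(i)}/(1-z)\|_1\le\ell$. Summing the first part of $u_k$ directly and telescoping the others, we get

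$$|u_k|\le2q+1,\qquad|u_1+\dots+u_k|\le3q\ell .$$

By Kolmogorov's inequality, the variances of the first $K$ increments of the stopped walk lie in $[3/4,1]$. They are nonincreasing, and the walk is bounded by $3\sqrt K$. Hence $|w_k|\le2$, and summation by parts gives $|w_1+\dots+w_k|\le7\sqrt K$. The same two bounds hold for $\Pi w$, because the $\pi_j$ form a probability distribution.

For $G=1,2,3$ respectively, $|x^TV|$ is therefore at most

$$\kappa\{3q\ell+2^q(2q+1)\},\qquad\kappa\sqrt R\,(7\sqrt K+2^{q+1}),\qquad4\kappa^2(K+2^q)/\tau_0 .$$

Since $\kappa\ell\le Am^{-1/4}$ and $\kappa^2K\le(\tau_0/56)^2R$, the claim follows for large $m$ and $R$.

(d) On $G=1$, $Z=\omega\mathsf Hu$ has coordinates bounded by $\omega2^q(2q+1)\le1$. For a unit vector $v$, the variable $v^TZ$ is then a series of independent signs with variance at most $4^q\omega^2\le1$. On $G=2$, $Z=w$ is bounded, and it is sub-Gaussian by Azuma's inequality.

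On $G=3$, $Z=\omega\kappa J\mathsf H\mathbf 1$. The factorization in (a) gives $\sum_jj|h_j|\le2^qq/\zeta$. Since $H_i-h(1)=-\sum_{j>i}h_j$, we obtain for large $m$

$$\|Z\|\le\omega\kappa|J|\{h(1)\sqrt K+2^qq/\zeta\}\le2|J| .$$

The other covariates are bounded and jointly sub-Gaussian with absolute constants. This proves the upper bounds in Assumption X.

By independence and (15), the following four blocks are mutually orthogonal in $L_2$: the pair $(1,U)$, the variables $(W_j-\bar W)I(G=1)$, the decoys, and the remaining signs. This gives the claim about correlations.

The second moment matrix of $(1,U)$ is bounded below by an absolute constant. The second block has second moment matrix $(I-\mathbf 1\mathbf 1^T/m)/3$. Together they bound from below the second moment matrix of the intercept and the relevant covariates. Finally, $\mathrm EZZ^T\succeq I/3$ because $Z=w$ on $G=2$. Assumption F holds for any $B\ge1/\tau_0$. ∎

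## 5 Conclusions

The dependence on the initial excess loss in the bound of Honda and Lin (2023) is a property of the procedures. Adding one covariate at a time by the check loss takes of order $m(1+R)$ steps in the worst case, even for well-conditioned designs. Choosing by the score has the same worst case when $R$ is polynomial in $m$. Proposing batches by smoothing, and judging them by the check loss per covariate, restores a model of size $O(m)$ and the minimax rate.

We have not optimized the sample size in Theorem 2, and the worst case for score-greedy rules remains open when $R$ grows faster than every power of $m$. The paper is theoretical, and the choice of $\xi$ in moderate samples needs numerical study.

## References

Bellec, P. C., Lecué, G., Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *The Annals of Statistics, 46*, 3603–3642.

Belloni, A., Chernozhukov, V. (2011). ℓ1-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics, 39*, 82–130.

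Cohen, A., Dahmen, W., DeVore, R. (2017). Orthogonal matching pursuit under the restricted isometry property. *Constructive Approximation, 45*, 113–127.

Donahue, M. J., Gurvits, L., Darken, C., Sontag, E. (1997). Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation, 13*, 187–220.

Elenberg, E. R., Khanna, R., Dimakis, A. G., Negahban, S. (2018). Restricted strong convexity implies weak submodularity. *The Annals of Statistics, 46*, 3539–3568.

Fernandes, M., Guerre, E., Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics, 39*, 338–357.

Foster, D., Karloff, H., Thaler, J. (2015). Variable selection is hard. *Proceedings of the 28th Conference on Learning Theory*.

Gutenbrunner, C., Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics, 20*, 305–330.

Honda, T., Lin, C. T. (2023). Forward variable selection for ultra-high dimensional quantile regression models. *Annals of the Institute of Statistical Mathematics, 75*, 393–424.

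Ing, C. K., Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica, 21*, 1473–1513.

Kong, Y., Li, Y., Zerom, D. (2019). Screening and selection for quantile regression using an alternative measure of variable importance. *Journal of Multivariate Analysis, 173*, 435–455.

Kontorovich, A. (2014). Concentration in unbounded metric spaces and algorithmic stability. *Proceedings of the 31st International Conference on Machine Learning*.

Kozbur, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.

Ma, S., Li, R., Tsai, C. L. (2017). Variable screening via quantile partial correlation. *Journal of the American Statistical Association, 112*, 650–663.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Boston: Kluwer.

Raskutti, G., Wainwright, M. J., Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over ℓq-balls. *IEEE Transactions on Information Theory, 57*, 6976–6994.

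Shalev-Shwartz, S., Srebro, N., Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization, 20*, 2807–2832.

Shen, Y., Li, J., Cai, J. F., Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

Tan, K. M., Wang, L., Zhou, W. X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *Journal of the Royal Statistical Society: Series B, 84*, 205–233.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association, 104*, 1512–1524.

Warmuth, M. K., Glocer, K., Rätsch, G. (2007). Boosting algorithms for maximizing the soft margin. *Advances in Neural Information Processing Systems, 20*.

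Yuan, Z., Wang, J. (2026). Variable selection for feature-based newsvendor. arXiv:2609.01544.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory, 57*, 6215–6221.
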